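\documentclass{amsart}
\usepackage{amsthm,amssymb}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title[Switching Fej\'er monotone sequences]{Switching Fej\'er monotone sequences in finite dimension: metastability and a displacement inequality for projections onto convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sequences in $\R^d$ that switch between $N$ Fej\'er monotone schemes in an arbitrary order. Distances are measured by a Bregman distance whose kernel is strongly convex with Lipschitz gradient, such as the squared Euclidean distance. For bounded sequences, given a modulus of monotonicity and a bound on how often an iterate fails to be an approximate solution of the active scheme, we construct a rate of metastability that is independent of the order. The rate consists of two nested iterations, whatever $N$ and $d$ are, and the length of the outer one does not depend on the error. The nesting is needed already for three averaged mappings of the plane.

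The proof rests on a comparison theorem for coloured polygonal paths. The same theorem shows that every sequence of projections onto $N$ closed convex subsets of $\R^d$ satisfies $\norm{x_n-x_0}^2\leq C(N,d,\theta)\,n^\theta\sum_{t<n}\norm{x_{t+1}-x_t}^2$ for each $\theta>0$. This extends an inequality of Kirchheim, Kopeck\'a and M\"uller from subspaces to arbitrary convex sets at the cost of the factor $n^\theta$, and a factor of order $\log n$ is unavoidable. If the sets have a common point, the first $n$ iterates therefore have only $n^{o(1)}$ fluctuations of any fixed size.
\end{abstract}

\maketitle

\section{Introduction}

The quantitative theory of Fej\'er monotone sequences begun by Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} turns convergence proofs by compactness into rates of metastability in the sense of Tao \cite{Tao}. Pischke \cite{Pis} extended it to general distances and to methods that alternate between several schemes. There are also localized, stochastic and continuous-time versions \cite{KP,NPP,FP}. The rates in \cite{KLN,Pis} refer to a single solution set, and they take as input a bound on how long one has to wait for an approximate solution.

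\medskip

This leaves out the least restrictive form of alternation. Consider
\[
x_{t+1}=T_{c(t)}x_t,
\]
where $T_1,\dots,T_N$ are projections onto convex sets, or other averaged mappings, with a common fixed point, and where the control $c:\N\to\{1,\dots,N\}$ is arbitrary. Such sequences converge in $\R^d$; see \cite{Bru,AC,EKN}, and \cite{BB} for Bregman projections. The usual proof takes a cluster point and separates the mappings that fix it from those that do not. However, the control may withhold a mapping for as long as it likes. So the waiting time for an approximate common fixed point has no bound that is uniform in $c$, and the rates above give nothing uniform either. We ask what can be said about all orders at once.

For linear subspaces of $\R^d$ there is a strong answer. Kirchheim, Kopeck\'a and M\"uller \cite{KKM} used a Whitney-type extension theorem to show that every sequence of orthogonal projections onto $N$ subspaces satisfies
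\begin{equation}\label{eq:KKM}
\norm{x_n-x_0}^2\leq C(N,d)\sum_{t<n}\norm{x_{t+1}-x_t}^2.
\end{equation}
This bounds the number of fluctuations independently of the subspaces and the control. Bauschke and Tung \cite{BT} recently proved that trajectories have finite length for polyhedral cones. They also showed that their summability theorem fails for a line and a convex set in the plane. For general convex sets and arbitrary $N$, we know of no earlier substitute for \eqref{eq:KKM} beyond the Cauchy--Schwarz inequality, which loses a factor $n$. Nor do we know of an explicit rate of metastability that is independent of the control.

\medskip

We obtain the following results, with no regularity assumption on the solution sets and no assumption on the control.
\begin{enumerate}
\item Bounded switching quasi-Fej\'er monotone sequences in $\R^d$, with the moduli of Section \ref{sec:switch}, have a rate of metastability $\Theta^{(M+1)}(0)$. Here $\Theta$ is an explicit iterate of the counterfunction, and $M$ depends only on $N$, $d$ and the regularity constant of the distance (Theorem \ref{thm:meta}).
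\item For projections onto $N$ closed convex sets, \eqref{eq:KKM} holds with $C(N,d,\theta)n^\theta$ in place of $C(N,d)$, for every $\theta>0$ (Theorem \ref{thm:disp}). If the sets have a common point, the elementary bound $O(\sqrt n)$ on the number of $\varepsilon$-fluctuations among the first $n$ iterates thus improves to $n^{o(1)}$. There is a version for proximal mappings. The factor $n^\theta$ cannot be replaced by $o(\log n)$.
\item For Krasnosel'ski\u{\i}--Mann iterations of $N$ nonexpansive mappings with a common fixed point, and relaxation parameters bounded away from $0$ and $1$, the form of the rate is optimal. Write $G(n)=n+g(n)+1$ for a counterfunction $g$, and $G_*(n)=G^{(n+1)}(n)$. If $G$ is nondecreasing and $G(n)\geq8(n+1)^2$, then $2M+2$ iterations of $G_*$, started at a polynomial in the inverse error, suffice. Already in the plane and for the error $1/3$, no bound below $G_*^{(N-1)}(0)$ is possible (Theorem \ref{thm:KM} and Proposition \ref{pro:lower}).
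\end{enumerate}
The first two results hold for every Bregman distance whose kernel is strongly convex with Lipschitz gradient. This class is narrower than that of \cite{Pis}, and we do not let the distance vary. The constants $M$ and $C$ are computable but very large, and we do not determine their true growth. Some dependence of the rate on $d$ is necessary, since products of three projections in $\ell^2$ can diverge in norm \cite{KM}.

\medskip

The upper bounds come from one geometric statement, Theorem \ref{thm:comp}. As in \cite{KLN}, late iterates serve as approximate solutions for early steps. Under switching, however, a late iterate serves only for the early steps of its own scheme, which we regard as a colour. We show that $N$-coloured paths in $\R^d$ fall into boundedly many classes, regardless of their size and number of steps. Within a class, one has a lower bound on how much the steps of one path move away from equally coloured points of another. In particular, a nonconstant closed path cannot be Fej\'er monotone, colour by colour, with respect to another one in its class.

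With one colour, this kind of monotonicity is close to that of self-contracted curves \cite{MP}. Our proof is an induction on the number of colours and on the number of directions that a class of paths can detect. Cutting a product into blocks that each omit a mapping is an old device, going back at least to Amemiya and Ando \cite{AA}. The questions and the moduli come from proof mining \cite{Koh}, but the proofs use no logic.

\section{Preliminaries: metastability and regular Bregman distances}

We write $\norm{\cdot}$ for the Euclidean norm, $[a;b]=[a,b]\cap\N$, and $G^{(j)}$ for the $j$-th iterate of $G$. A \emph{rate of metastability} for $(x_t)$ is a bound $\Psi(k,g)$ such that, for all $k\in\N$ and $g:\N\to\N$,
\[
\exists n\leq\Psi(k,g)\ \forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\leq\frac1{k+1}\right).
\]
The number of \emph{$\varepsilon$-fluctuations} of $x_0,\dots,x_n$ is the largest $J$ for which there are $a_1<b_1\leq a_2<\dots\leq a_J<b_J\leq n$ with $\norm{x_{b_j}-x_{a_j}}\geq\varepsilon$ for all $j$.

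Throughout, $X\subseteq\R^d$ is convex, $f$ is differentiable on an open set containing $X$, and
\[
\phi(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\]

\begin{definition}
Let $L\geq2$ be an integer. We call $\phi$ \emph{$L$-regular} if, for all $x,y\in X$,
\[
\phi(y,x)\geq\norm{x-y}^2/L\quad\text{and}\quad\norm{\nabla f(x)-\nabla f(y)}\leq L\norm{x-y}.
\]
\end{definition}

We assume this from now on. Integration along a segment gives $\phi(y,x)\leq\frac L2\norm{x-y}^2$. The distance $\norm{x-y}^2$ is $2$-regular. The Kullback--Leibler divergence is $L$-regular, for some $L$, on each compact convex subset of the open positive orthant.

For $p,q\in X$ put
\[
h_{p,q}(y)=\phi(y,q)-\phi(y,p).
\]
This measures how much a move from $p$ to $q$ increases the distance from $y$. Clearly $h_{p,q}+h_{q,r}=h_{p,r}$.

\begin{lemma}\label{lem:h}
Let $p\neq q$ be points of $X$.
\begin{enumerate}
\item $h_{p,q}$ extends to an affine function on $\R^d$ with Lipschitz constant $L\norm{q-p}$.
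\item It has exactly one zero $m_{p,q}=p+\tau(q-p)$ on the segment from $p$ to $q$, and $\tau\in[L^{-2},1]$. This point depends continuously on $p,q$, and $m_{p,q}=m_{q,p}$.
\item If $w\neq0$ and the unit vectors in the directions of $w$ and $q-p$ are at distance at most $L^{-2}$, then $h_{p,q}(y)-h_{p,q}(y+w)\geq\norm{q-p}\norm{w}/L$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The term $f(y)$ cancels, leaving an affine function $h$ with gradient $\nabla f(p)-\nabla f(q)$. Both $h(p)$ and $-h(q)$ are at least $\norm{q-p}^2/L$, and $h(p)-h(q)\leq L\norm{q-p}^2$. This gives (1) and (2), with $\tau=h(p)/(h(p)-h(q))$. The slope of $-h$ in the direction of $q-p$ is at least $2\norm{q-p}/L$. Passing to the direction of $w$ changes it by at most $\norm{q-p}/L$, which gives (3).
\end{proof}

\section{Switching (quasi-)Fej\'er monotone sequences}\label{sec:switch}

We use the approximation sets of \cite{KLN,Pis}, with one family for each scheme. For $i\in[1;N]$, let $X\supseteq AF^i_0\supseteq AF^i_1\supseteq\cdots$ be sets of approximate solutions of the $i$-th scheme. Let $c:\N\to[1;N]$ be any function and let $(\varepsilon_t)\subseteq[0,\infty)$ be summable.

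\begin{definition}
A sequence $(x_t)\subseteq X$ is \emph{uniformly switching $\phi$-quasi-Fej\'er monotone}, with control $c$, errors $(\varepsilon_t)$ and modulus $\chi:\N^2\to\N$, if for all $n,r\in\N$, all $t<n$ and all $p\in AF^{c(t)}_{\chi(n,r)}$:
\[
\phi(p,x_{t+1})\leq\phi(p,x_t)+\varepsilon_t+\frac1{r+1}.
\]
\end{definition}

The next notion replaces the approximate $F$-point bounds and $\liminf$-bounds of \cite{KLN,Pis}. It concerns only the active scheme. It limits the number of bad iterates without saying when they occur.

\begin{definition}
A function $\nu:\N\to\N$ is an \emph{exception bound} for $(x_t)$ if, for every $k$, there are at most $\nu(k)$ indices $t$ with $x_t\notin AF^{c(t)}_k$.
\end{definition}

In the applications below, $\nu$ comes from a telescoping sum, and neither $\nu$ nor $\chi$ depends on $c$.

\section{A comparison theorem for coloured paths}

\subsection{The statement}

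A \emph{path} $\pi$ consists of points $x_0,\dots,x_n\in X$, where $n\geq1$, and a colour $c(t)\in[1;N]$ for each step from $x_t$ to $x_{t+1}$. A \emph{piece} $\sigma$ consists of a path $\pi_\sigma$ and two indices $a<b$ of that path. Its endpoints are $p_\sigma=x_a$ and $q_\sigma=x_b$, and its \emph{chord} is $q_\sigma-p_\sigma$. We write
\[
|\sigma|=\norm{q_\sigma-p_\sigma},\qquad h_\sigma=h_{p_\sigma,q_\sigma},\qquad m_\sigma=m_{p_\sigma,q_\sigma}\quad(\text{if }|\sigma|>0).
\]
Every path is a piece of itself. A \emph{concatenation} always means a union of consecutive pieces of one path, which we call its \emph{links}.

For a second path $\pi'$, with points $x'_u$ and colours $c'(u)$, define
\[
E(\sigma,\pi')=\sum_{t=a}^{b-1}\max\left\{\phi(x'_u,x_{t+1})-\phi(x'_u,x_t)\ \middle|\ c'(u)=c(t)\right\},
\]
where $\max\emptyset=-\infty$. Thus $E(\sigma,\pi')\leq0$ if each step of $\sigma$ is Fej\'er monotone with respect to the starting points of the equally coloured steps of $\pi'$. Both $E(\sigma,\pi')$ and $h_\sigma$ are additive under concatenation.

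\begin{theorem}\label{thm:comp}
There is an integer $K=K(N,d,L)$ such that the paths with distinct endpoints can be divided into at most $K$ classes, with
\[
E(\pi,\pi')\geq h_\pi(m_{\pi'})+\frac{|\pi|\,|\pi'|}{K}
\]
whenever $\pi,\pi'$ lie in the same class. In particular, $E(\pi,\pi)\geq|\pi|^2/K$. The function $K$ is computable, and it is primitive recursive in $N$ for fixed $d$ and $L$.
\end{theorem}

\begin{corollary}\label{cor:loops}
Let $M=2K(N,d,L)^2$. The nonconstant closed paths can be divided into at most $M$ classes such that $E(\pi,\pi')\geq\operatorname{diam}\pi\cdot\operatorname{diam}\pi'/M$ whenever $\pi,\pi'$ lie in the same class.
\end{corollary}
\begin{proof}
Cut $\pi$ into two paths $\pi_1,\pi_2$ at a vertex farthest from its starting point, and record their classes. Then $|\pi_1|=|\pi_2|\geq\frac12\operatorname{diam}\pi$, $m_{\pi_1}=m_{\pi_2}$ and $h_{\pi_1}+h_{\pi_2}=0$. So the terms containing $h$ cancel when we apply the theorem to $E(\pi,\pi')\geq E(\pi_1,\pi_1')+E(\pi_2,\pi'_2)$.
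\end{proof}

It suffices to prove Theorem \ref{thm:comp} for paths whose vertices are pairwise distinct. Indeed, any path with distinct endpoints is a limit of such paths with the same colours. Assign it to a class containing infinitely many of them; the inequality passes to the limit. For the rest of this section, all paths therefore have distinct vertices, and all chords are nonzero.

\subsection{Coherent sets and cones}

\begin{definition}
A set $\T$ of pieces is \emph{$K$-coherent} if
\[
E(\sigma,\pi_{\sigma'})\geq h_\sigma(m_{\sigma'})+|\sigma||\sigma'|/K\quad\text{for all }\sigma,\sigma'\in\T.
\]
A set of pieces is \emph{$K$-tame} if it is covered by at most $K$ sets that are $K$-coherent.
\end{definition}

Both properties pass to subsets and to larger $K$. We have to show that the set of all pieces is tame. The first step treats concatenations in which no link is short compared with its distance from some centre. The number of links and the number of scales among them are unrestricted.

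\begin{lemma}\label{lem:cone}
Let $\mathcal G$ be $K$-tame and let $A\geq1$ be an integer. Consider the concatenations $\sigma$ of members of $\mathcal G$ for which there is $z\in X$ such that both endpoints of every link $e$ lie within $A|e|$ of $z$. They form a $K'$-tame set, where $K'$ is an elementary function of $K,A,d,L$.
\end{lemma}
\begin{proof}
Put $D=LA$ and $\delta=1/(10DK)$. Divide the closed ball of radius $A$ about $0$, by a grid, into boxes of diameter at most $\delta$.

For each $\sigma$ fix its links and its centre $z$. Label a link $e$ by one of the $K$ coherent sets containing it, together with the box containing $(m_e-z)/|e|$. For each label that occurs, call the least and the greatest value of $|e|$ among the links with that label \emph{critical lengths}. We index these lengths by the label and by ``least'' or ``greatest''. Let $R$ be the largest of them. The \emph{type} of $\sigma$ records
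\begin{itemize}
\item the labels that occur, and one label at which $R$ is attained;
\item the box containing $(m_\sigma-z)/R$;
\item the integer $\lfloor(D/\delta)\min\{s/u,D/\delta+1\}\rfloor$ for each ordered pair $s,u$ of critical lengths.
\end{itemize}
The number of types has an elementary bound. Let $\sigma,\sigma'$ have the same type, and mark the corresponding data of $\sigma'$ by primes.

\medskip

We first match the scales of the two pieces by the nondecreasing function
\[
w(r)=\max_u\ u'\left(\min\{r/u,D\}-\delta\right),\qquad r\geq0,
\]
where $u$ runs through the critical lengths. We claim that every critical length $s$ satisfies
\begin{equation}\label{eq:w}
|w(ts)-ts'|\leq\delta s'\quad\text{for }0\leq t\leq D.
\end{equation}
Taking $u=s$ gives the lower estimate. For the upper one, put $\xi=s/u$ and $\xi'=s'/u'$. We need $\min\{t\xi,D\}-\delta\leq(t+\delta)\xi'$. This is clear if $\xi'\geq D/\delta$. Otherwise equality of the types gives $\xi\leq\xi'+\delta/D$, and so $t\xi-\delta\leq t\xi'$.

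\medskip

Let $e,e'$ be links of $\sigma,\sigma'$ with the same label, and put $a=|e|$, $a'=|e'|$. Since $h_e$ is affine and vanishes at $m_e$,
\begin{equation}\label{eq:affine}
h_e(m_{e'})=h_e(z')-\frac{a'}{a}h_e(z)+a'\left\langle\nabla h_e,\frac{m_{e'}-z'}{a'}-\frac{m_e-z}{a}\right\rangle.
\end{equation}
The last term has absolute value at most $L\delta aa'$. By coherence,
\begin{equation}\label{eq:link}
E(e,\pi_{\sigma'})\geq h_e(z')-\frac{a'}{a}h_e(z)+\left(\frac1K-D\delta\right)aa'.
\end{equation}
Put $\rho(x)=\sqrt{2\phi(z,x)}\leq L\norm{x-z}$. Then $\rho(p_e),\rho(q_e)\in[0,Da]$, and $h_e(z)=\int_{\rho(p_e)}^{\rho(q_e)}r\,dr$.

We now choose $e'$ for each $e$. If $\rho(q_e)\geq\rho(p_e)$, let $s\leq a$ be the least length for the label of $e$, and take $e'$ with $a'=s'$. For $r\in[0,Da]$, \eqref{eq:w} gives
\[
w(r)\geq w(rs/a)\geq a'r/a-\delta a'.
\]
If $\rho(q_e)<\rho(p_e)$, use the greatest length $s\geq a$ instead, so that
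\[
w(r)\leq w(rs/a)\leq a'r/a+\delta a'.
\]
We make one exception: for one link with $a=R$ and the recorded label, take $s=R$ and $a'=R'$. Both estimates hold for that link. In every case,
\[
\frac{a'}{a}h_e(z)\leq\int_{\rho(p_e)}^{\rho(q_e)}w(r)\,dr+D\delta aa'.
\]

Insert this into \eqref{eq:link} and sum over the links. The integrals telescope. Keeping only the exceptional link's positive term, we obtain
\[
E(\sigma,\pi_{\sigma'})\geq h_\sigma(z')-\int_{\rho(p_\sigma)}^{\rho(q_\sigma)}w(r)\,dr+\left(\frac1K-2D\delta\right)RR'.
\]
By \eqref{eq:w} with $s=R$, the integral differs from $(R'/R)h_\sigma(z)$ by at most $D\delta RR'$. The identity \eqref{eq:affine} also holds for $\sigma,\sigma'$ with $R,R'$ in place of $a,a'$. Its last term is then at most $2D\delta RR'$ in absolute value, because $|\sigma|\leq2AR$. Hence
\[
E(\sigma,\pi_{\sigma'})\geq h_\sigma(m_{\sigma'})+\left(\frac1K-5D\delta\right)RR'\geq h_\sigma(m_{\sigma'})+\frac{|\sigma||\sigma'|}{8A^2K}.
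\]
So each type is $8A^2K$-coherent.
\end{proof}

\begin{remark}\label{rem:concat}
The lemma applies to any two consecutive pieces, with $A=1$ and $z$ their common endpoint. Thus concatenations of a fixed number of members of tame sets form a tame set.
\end{remark}

\subsection{Detecting directions}

Partition $\R^d\setminus\{0\}$ into $P=P(d,L)$ cones, called \emph{cells}, such that unit vectors in the same cell are at distance at most $L^{-2}$. For a set $\T$ of pieces and a path $\pi$, let
\[
r_{\T,\pi}(y)=\min\left\{\max\{\norm{p_\sigma-y},\norm{q_\sigma-y}\}\ \middle|\ \sigma\in\T,\ \pi_\sigma=\pi\right\}.
\]
This function is either identically $\infty$, or positive and $1$-Lipschitz. If $\T$ is $K$-coherent and $\sigma\in\T$, then Lemma \ref{lem:h}(1) gives
\begin{equation}\label{eq:basic}
E(\sigma,\pi')\geq h_\sigma(y)-L|\sigma|\,r_{\T,\pi'}(y)\quad\text{for all }\pi'\text{ and all }y\in\R^d.
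\end{equation}
When $\pi'$ has members of $\T$ near two different points, it may be possible to turn the loss in \eqref{eq:basic} into a gain between them.

\begin{definition}
A set $\T$ of pieces \emph{$K$-detects} a cell $\Omega$ if
\[
E(\sigma,\pi')\geq h_\sigma(p+\tau(q-p))+|\sigma|\norm{q-p}/K
\]
for all $\sigma\in\T$, all $\tau\in[L^{-2},1]$, all paths $\pi'$ and all $p,q\in\R^d$ such that $q-p\in\Omega$ and $r_{\T,\pi'}(p),r_{\T,\pi'}(q)\leq\norm{q-p}/K$.
\end{definition}

This property also passes to subsets and to larger $K$.

\begin{lemma}\label{lem:own}
If $\T$ is $K$-coherent and all its chords lie in the cell $\Omega$, then $\T$ $2L^4$-detects $\Omega$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:h}(3), $h_\sigma(p)\geq h_\sigma(p+\tau(q-p))+|\sigma|\norm{q-p}/L^3$. Apply \eqref{eq:basic} at $y=p$, where the loss is at most $|\sigma|\norm{q-p}/(2L^3)$.
\end{proof}

Suppose that each link of a concatenation is assigned to one of the sets $\T_1,\dots,\T_J$ containing it. We call $\T_i$ \emph{dominant} if its links contribute at least the fraction $1/J$ of $\sum_e|e|$. There is always a dominant set.

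\begin{lemma}\label{lem:sum}
Let $\T_1,\dots,\T_J$ be $K$-coherent. Put $s_\pi=\max_ir_{\T_i,\pi}$ and $\eta=1/(2KLJ)$. Let $\mathcal S$ be a set of concatenations of their members, each having a dominant set that $K$-detects a given cell $\Omega$.
\begin{enumerate}
\item If every $\sigma\in\mathcal S$ has its chord in $\Omega$ and satisfies $s_{\pi_\sigma}(p_\sigma),s_{\pi_\sigma}(q_\sigma)\leq\eta|\sigma|$, then $\mathcal S$ is $(1/\eta)$-coherent.
\item If every $\sigma\in\mathcal S$ satisfies $s_{\pi_\sigma}(p_\sigma)\leq2|\sigma|$, then $\mathcal S$ $(5/\eta)$-detects $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma\in\mathcal S$. Suppose that $q-p\in\Omega$ and $s_{\pi'}(p),s_{\pi'}(q)\leq\eta\norm{q-p}$. Let $y=p+\tau(q-p)$ with $\tau\in[L^{-2},1]$. A convex combination of \eqref{eq:basic} at $p$ and at $q$ shows that every link satisfies
\[
E(e,\pi')\geq h_e(y)-L\eta|e|\norm{q-p}.
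\]
The links of the dominant set satisfy $E(e,\pi')\geq h_e(y)+|e|\norm{q-p}/K$. Summing, we get
\begin{equation}\label{eq:sum}
E(\sigma,\pi')\geq h_\sigma(y)+\left(\frac1{KJ}-L\eta\right)\norm{q-p}\sum_e|e|\geq h_\sigma(y)+\eta|\sigma|\norm{q-p}.
\end{equation}

For (1), take $p=p_{\sigma'}$, $q=q_{\sigma'}$ and $y=m_{\sigma'}$, as Lemma \ref{lem:h}(2) permits. For (2), suppose that a piece $\sigma'\in\mathcal S$ of $\pi'$ has both endpoints within $r$ of a point $x$. Then $|\sigma'|\leq2r$, and so $s_{\pi'}(x)\leq r+2|\sigma'|\leq5r$. Thus $s_{\pi'}\leq5r_{\mathcal S,\pi'}$, and \eqref{eq:sum} applies.
\end{proof}

\subsection{The induction}

The idea is to regroup an arbitrary concatenation into new links that detect one more cell than the old ones. The number of coherent sets grows greatly in this process, but the process can be repeated at most $P$ times.

\begin{proposition}\label{pro:ind}
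Fix $d$ and $L$. For each $\mu\in[0;P+1]$ there is a primitive recursive function $F_\mu$ with the following property. Given at most $J$ sets that are $K$-coherent, each of which $K$-detects $\mu$ distinct cells, the concatenations of their members form an $F_\mu(J,K)$-tame set.
\end{proposition}
\begin{proof}
We use downward induction on $\mu$ and, for fixed $\mu$, induction on $J$. If $\mu=P+1$ or $J=0$, there are no sets and there is nothing to prove.

Let $\T_1,\dots,\T_J$ be given, each with a list of $\mu$ cells that it $K$-detects, and put $\eta=1/(2KLJ)$. We describe how to cut an arbitrary concatenation $\sigma$, with fixed links and fixed assignments, into pieces of a few kinds. Saying that a kind is \emph{tame} means that all pieces of this kind, arising from all $\sigma$, form a $Y$-tame set. Here $Y$ is bounded by an elementary function of $J$, $K$ and $F_\mu(J-1,K)$. Empty pieces are omitted.

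By the induction on $J$, concatenations that omit one of the $\T_i$ are tame. So assume that $\sigma$ uses all of them. Then $s=\max_ir_{\T_i,\pi_\sigma}$ is finite, positive and $1$-Lipschitz.

\medskip
\noindent\emph{Step 1: blocks.}
Let $z_0=p_\sigma$. Given $z_l$, put $s_l=s(z_l)$, and let $z_{l+1}$ be the first later endpoint of a link with $\norm{z_{l+1}-z_l}\geq s_l$. Let $z_n$ be the last point so obtained. Write $\sigma[i,j]$ for the piece from $z_i$ to $z_j$. We call $\sigma[l,l+1]$ a \emph{block}, and the part of $\sigma$ after $z_n$ the \emph{tail}.

Except for the last one, each link of $\sigma[l,l+1]$ has both endpoints at distance less than $s_l$ from $z_l$. These links therefore omit a set $\T_i$ at which the maximum defining $s_l$ is attained. In the same way the whole tail omits some $\T_i$. By Remark \ref{rem:concat}, blocks and tails are tame.

\medskip
\noindent\emph{Step 2: detected pieces.}
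Call $\sigma[i,j]$ \emph{detected} if $s_i,s_j\leq\eta\norm{z_j-z_i}$ and the cell of its chord is on the list of one of its dominant sets. By Lemma \ref{lem:sum}(1), applied to each cell, detected pieces are tame.

\medskip
\noindent\emph{Step 3: greedy cuts.}
Start with $i=0$ and do the following while $i<n$. Let $j_0$ be the largest index such that $\sigma[i,j_0]$ is detected, or $j_0=i$ if there is none. Let $j\leq n$ be the least index with
\begin{equation}\label{eq:cut}
j>j_0\quad\text{and}\quad s_j\leq\frac\eta4\norm{z_j-z_i}.
\end{equation}
Cut off $\sigma[i,j]$ and continue from $j$. If no such index exists, put $j=n$, call $\sigma[i,n]$ \emph{final}, and stop.

In either case, for $j_0<l<j$ we have
\[
\norm{z_l-z_i}<4s_l/\eta\leq(4/\eta)\,|\sigma[l,l+1]|.
\]
So Lemma \ref{lem:cone} applies to these blocks, with centre $z_i$ and $A=4/\eta+1$. The piece $\sigma[i,j]$ consists of at most a detected piece, one block, and the concatenation of these blocks. Hence all pieces cut off in this step are tame.

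A piece $\sigma[i,j]$ that was cut off and is not final is an \emph{advance} if $s_i\leq\eta\norm{z_j-z_i}$, and a \emph{descent} otherwise. An advance is not detected, since $j>j_0$. By \eqref{eq:cut}, the cell of its chord is therefore on the list of none of its dominant sets.

\medskip
\noindent\emph{Step 4: runs of descents.}
By \eqref{eq:cut} and the Lipschitz property of $s$, a descent $\sigma[i,j]$ satisfies
\[
s_j<s_i/4\quad\text{and}\quad\tfrac34s_i\leq\norm{z_j-z_i}<s_i/\eta.
\]
A \emph{run} is a maximal concatenation of consecutive descents. From a member $\sigma[i,j]$ to the end of its run, the chord lengths sum to at most
\[
\frac{s_i}{\eta}\left(1+\frac14+\frac1{16}+\cdots\right)=\frac{4s_i}{3\eta}\leq\frac2\eta\norm{z_j-z_i}.
\]
So runs are tame by Lemma \ref{lem:cone}, with the end of the run as centre. If a run $\beta$ follows an advance $\alpha$, the same sum and \eqref{eq:cut} for $\alpha$ give
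\begin{equation}\label{eq:third}
|\beta|\leq|\alpha|/3.
\end{equation}

\medskip
\noindent\emph{Step 5: one more cell.}
Cover the advances by coherent sets $\mathcal A$ such that the members of each $\mathcal A$ have a common dominant set $\T_i$ and chords in a common cell $\Omega$. By Lemma \ref{lem:sum}(2), $\mathcal A$ detects the $\mu$ cells on the list of $\T_i$. By Lemma \ref{lem:own}, it also detects $\Omega$, which is not on that list. So it detects $\mu+1$ cells.

The pieces $\alpha\beta$ formed by an advance and the following run are tame, by Remark \ref{rem:concat}. Cover them by coherent sets $\mathcal S$ such that, within each $\mathcal S$, all $\alpha$ lie in one of the sets $\mathcal A$ and all $\beta$ lie in one coherent set $\mathcal B$. By \eqref{eq:third}, $\mathcal A$ is dominant for the two links $\alpha,\beta$, and their endpoints lie within $\frac32|\alpha\beta|$ of $p_\alpha$. Lemma \ref{lem:sum}(2), applied to the two sets $\mathcal A,\mathcal B$, shows that $\mathcal S$ detects the same $\mu+1$ cells as $\mathcal A$.

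\medskip

After enlarging $Y$, there are at most $Y$ sets $\mathcal A$ and $\mathcal S$. Each is $Y$-coherent and $Y$-detects $\mu+1$ cells. By the induction on $\mu$, the concatenations of their members are $F_{\mu+1}(Y,Y)$-tame. Finally, $\sigma$ consists of at most four parts: an initial run, one such concatenation, a final piece, and the tail. Remark \ref{rem:concat} completes the induction. For a sufficiently large elementary function $U$, depending only on $d$ and $L$, we may take
\[
F_{P+1}=1,\qquad F_\mu(0,K)=1,\qquad F_\mu(J,K)=U\big(Y+F_{\mu+1}(Y,Y)\big),
\]
where $Y=U(J+K+F_\mu(J-1,K))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
If $\sigma,\sigma'$ are single steps with the same colour and with chords in the same cell, then Lemma \ref{lem:h} gives
\[
E(\sigma,\pi_{\sigma'})\geq h_\sigma(p_{\sigma'})\geq h_\sigma(m_{\sigma'})+|\sigma||\sigma'|/L^3.
\]
So the single steps are covered by $NP$ sets that are $L^3$-coherent. Every path is a concatenation of single steps. Hence $K(N,d,L)=F_0(NP,L^3)$ is as required.
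\end{proof}

\section{Rates of metastability for switching Fej\'er monotone sequences}

\begin{theorem}\label{thm:meta}
Let $\phi$ be $L$-regular on the convex set $X\subseteq\R^d$. Let $(x_t)\subseteq X$ be uniformly switching $\phi$-quasi-Fej\'er monotone with control $c:\N\to[1;N]$, errors $(\varepsilon_t)$ and modulus $\chi$. Suppose that
\begin{enumerate}
\item $\nu$ is an exception bound for $(x_t)$;
\item the integer $b\geq1$ bounds the diameter of $\{x_t\mid t\in\N\}$;
\item $B\in\N$ bounds $\sum_t\varepsilon_t$.
\end{enumerate}
Then $(x_t)$ is Cauchy, and for all $k\in\N$ and $g:\N\to\N$:
\[
\exists n\leq\Psi(k,g)\ \forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\leq\frac1{k+1}\text{ and }x_i\in AF_k^{c(i)}\right).
\]
Here $\Psi(k,g)=\Theta^{(M+1)}(0)$, with $M=2K(N,d,L)^2$, $G(n)=n+g(n)+1$ and
\begin{gather*}
Q=3M(k+1)^2,\qquad\gamma=(dQLb^2)^d,\\
\Theta(n)=G^{(\gamma I(n))}(n),\qquad I(n)=\nu(\max\{k,\chi(n,Qn)\})+QB+1.
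\end{gather*}
\end{theorem}
\begin{proof}
Suppose that no $n\leq\Psi(k,g)$ has the stated property. Put $n_j=\Theta^{(j)}(0)$. For each $j\in[0;M]$ we construct a closed path $\pi_j$ from iterates with indices in $[n_j,n_{j+1})$.

Write $n=n_j$. The points $G^{(i\gamma)}(n)$ divide $[n,\Theta(n))$ into $I(n)$ half-open intervals. At most $\nu(\max\{k,\chi(n,Qn)\})$ of them contain an exceptional index for this level, and at most $QB$ have an error sum greater than $1/Q$. So one of them, say $[v,G^{(\gamma)}(v))$, has error sum at most $1/Q$ and satisfies
\begin{equation}\label{eq:good}
x_t\in AF^{c(t)}_k\cap AF^{c(t)}_{\chi(n,Qn)}\quad\text{for all its indices }t.
\end{equation}

The sequence lies in a cube of side $b$, which splits into $\gamma$ cubes of diameter at most $\delta=1/(QLb)$. Hence there are $a<a'$ among $v,G(v),\dots,G^{(\gamma)}(v)$ with $\norm{x_a-x_{a'}}\leq\delta$. Let $\pi_j$ be the closed path
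\[
x_a,\ x_{a+1},\ \dots,\ x_{a'-1},\ x_a
\]
with colours $c(a),\dots,c(a'-1)$. It contains all iterates with indices in $[a;a+g(a)]$. By \eqref{eq:good} and our supposition, its diameter exceeds $1/(k+1)$.

By Corollary \ref{cor:loops}, there are $j<j'$ in $[0;M]$ with
\[
E(\pi_j,\pi_{j'})>\frac1{M(k+1)^2}=\frac3Q.
\]
Now let $n=n_{j'}$, and let $a,a'$ be the indices used for $\pi_j$, so that $a'\leq n$. By \eqref{eq:good} for $\pi_{j'}$, if $t\in[a,a')$ and $y$ starts a step of $\pi_{j'}$ of colour $c(t)$, then
\[
\phi(y,x_{t+1})-\phi(y,x_t)\leq\varepsilon_t+\frac1{Qn+1}.
\]
In the last step of $\pi_j$, the point $x_{a'}$ was replaced by $x_a$. By Lemma \ref{lem:h}, this changes the left-hand side by at most $L\delta b=1/Q$. Summing over $t$ gives
\[
E(\pi_j,\pi_{j'})\leq\frac1Q+\frac{n}{Qn+1}+\frac1Q\leq\frac3Q,
\]
a contradiction. Finally, metastability for all $k$ and $g$ implies the Cauchy property.
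\end{proof}

\begin{remark}[For logicians]
For fixed $d$ and $L$, the rate is primitive recursive in the sense of Kleene in all remaining data, including $N$. The nested recursion of Proposition \ref{pro:ind} enters only through the number $M$, which involves neither $g$ nor $k$. We do not know whether $M$ can be taken primitive recursive in $d$.
\end{remark}

\section{Applications to products of projections and proximal mappings}

Let $\psi_1,\dots,\psi_N:X\to[0,\infty]$ be proper convex functions. Suppose that $(x_t)\subseteq X$ satisfies
\[
x_{t+1}\in\operatorname*{argmin}_{y\in X}\left\{\psi_{c(t)}(y)+\phi(y,x_t)\right\}
\]
for an arbitrary control $c$, and let $a_t=\psi_{c(t)}(x_{t+1})+\phi(x_{t+1},x_t)$ be the minimal value. The first-order optimality condition gives the standard three-point inequality (see \cite{CT})
\begin{equation}\label{eq:three}
a_t+\phi(y,x_{t+1})\leq\psi_{c(t)}(y)+\phi(y,x_t)\quad\text{for all }y\in X.
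\end{equation}
For indicator functions of convex sets, the steps are Bregman projections. No common minimizer is assumed in the next theorem.

\begin{theorem}\label{thm:disp}
Let $\phi$ be $L$-regular, let $l\geq1$ be an integer, and put $C_l=2L^4K(N(l+1),d,L)$. Then for all $n\geq1$:
\[
\norm{x_n-x_0}^2\leq C_l\,n^{1/l}\sum_{t<n}a_t.
\]
In particular, every sequence of Euclidean projections onto $N$ nonempty closed convex subsets of $\R^d$ satisfies $\norm{x_n-x_0}^2\leq C_l\,n^{1/l}\sum_{t<n}\norm{x_{t+1}-x_t}^2$, with $L=2$.
\end{theorem}
\begin{proof}
We may assume $x_n\neq x_0$. Write $v_t=x_{t+1}-x_t$ and $h_t=h_{x_t,x_{t+1}}$. If $c(t)=c(u)$, then \eqref{eq:three} gives $h_t(x_{u+1})\leq\psi_{c(u)}(x_{u+1})-\norm{v_t}^2/L$. As $h_t$ is $L\norm{v_t}$-Lipschitz,
\[
h_t(x_u)\leq\psi_{c(u)}(x_{u+1})-\frac{\norm{v_t}^2}{L}+L\norm{v_t}\norm{v_u}\leq\psi_{c(u)}(x_{u+1})+\frac{L^3}4\norm{v_u}^2\leq L^4a_u.
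\]

Put $S=\sum_{t<n}a_t$. Refine the colour of step $t$ by recording which of the $l+1$ intervals
\[
[0,S/n],\qquad\left(Sn^{-i/l},Sn^{-(i-1)/l}\right]\quad(1\leq i\leq l)
\]
contains $a_t$. If $t$ and $u$ have the same refined colour, then $a_u\leq n^{1/l}a_t+S/n$. Apply Theorem \ref{thm:comp} to the path $\pi=(x_0,\dots,x_n)$ with these $N(l+1)$ colours. We obtain
\[
\frac{\norm{x_n-x_0}^2}{K(N(l+1),d,L)}\leq E(\pi,\pi)\leq L^4(n^{1/l}+1)S.\qedhere
\]
\end{proof}

\begin{corollary}
Suppose in addition that all $\psi_i$ vanish at a point $z\in X$.
\begin{enumerate}
\item For all $\varepsilon>0$ and $l,n\geq1$, the iterates $x_0,\dots,x_n$ have at most $C_l\,n^{1/l}\phi(z,x_0)/\varepsilon^2$ many $\varepsilon$-fluctuations.
\item Let the $\psi_i$ be the indicator functions of sets $S_i$, and suppose that any $s$ consecutive steps use all the sets. Then for all $J,l\geq1$ there is $j<J$ with
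\[
\max_i\operatorname{dist}(x_{js},S_i)^2\leq C_l\,s^{1/l}\phi(z,x_0)/J.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:three} at $y=z$, we have $\sum_ta_t\leq\phi(z,x_0)$. For (1), apply the theorem to each fluctuation and add. For (2), choose $j<J$ with $\sum_{js\leq t<(j+1)s}a_t\leq\phi(z,x_0)/J$. Each $S_i$ contains one of $x_{js+1},\dots,x_{js+s}$, and the theorem bounds the distance of that point from $x_{js}$.
\end{proof}

In (2), the Cauchy--Schwarz inequality alone gives a factor $s$ in place of $s^{1/l}$. The next example shows that \eqref{eq:KKM} does not extend to convex sets unchanged.

\begin{proposition}
There are two closed convex subsets of $\R^2$ whose alternating projections satisfy
\[
\norm{x_{2n}-x_0}^2\geq\frac{\log n}{9}\sum_{t<2n}\norm{x_{t+1}-x_t}^2>0\quad\text{for all }n\geq2.
\]
\end{proposition}
\begin{proof}
Start at $0$ and project alternately onto $\{(u,v)\mid v\geq e^{-u}\}$ and $\R\times\{0\}$. Then $x_{2j}=(u_j,0)$, where $u_0=0$ and $u_j-u_{j-1}=e^{-2u_j}\in(0,1]$. The squared lengths of the two steps in round $j$ add up to $(u_j-u_{j-1})^2+2e^{-2u_j}\leq3(u_j-u_{j-1})$. So the sum in the statement is at most $3u_n$, while the left-hand side is $u_n^2$. Finally, $u_n\geq ne^{-2u_n}$ gives $e^{3u_n}\geq n$.
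\end{proof}

\begin{remark}
Theorem \ref{thm:meta} also applies to Bregman projections onto sets $S_i$ with a common point $z$. The sequence is bounded, since $\norm{x_t-z}^2\leq L\phi(z,x_0)$. Take $AF^i_k=\{p\in X\mid\operatorname{dist}(p,S_i)\leq1/(k+1)\}$ and $\varepsilon_t=0$. By \eqref{eq:three} and Lemma \ref{lem:h}(1), we can use $\chi(n,r)=Lb(r+1)$ and $\nu(k)=\lceil L\phi(z,x_0)\rceil(k+1)^2$.
\end{remark}

\section{Applications to Krasnosel'ski\u{\i}--Mann iterations and alternating inertia}

Let $T_1,\dots,T_N:\R^d\to\R^d$ be nonexpansive with a common fixed point $z$. For an arbitrary control $c$, consider
\begin{equation}\label{eq:KM}
x_{t+1}=(1-\lambda_t)x_t+\lambda_tT_{c(t)}x_t.
\end{equation}
Let $b,\Lambda\geq1$ be integers with $\norm{x_0-z}\leq b/2$ and $\lambda_t(1-\lambda_t)\geq1/\Lambda$ for all $t$. This includes arbitrary products of finitely many averaged mappings with a common fixed point. Recall that $G(n)=n+g(n)+1$ and $G_*(n)=G^{(n+1)}(n)$.

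\begin{theorem}\label{thm:KM}
The sequence \eqref{eq:KM} has the rate of metastability $\Psi$ of Theorem \ref{thm:meta}, with
\[
L=2,\qquad B=0,\qquad\chi(n,r)=2b(r+1),\qquad\nu(k)=\Lambda b^2(k+1)^2.
\]
If $G$ is nondecreasing and $G(n)\geq8(n+1)^2$ for all $n$, then
\[
\Psi(k,g)\leq G_*^{(2M+2)}(\Gamma),\qquad\Gamma=5\gamma\Lambda b^4Q^2.
\]
Here $M$ depends only on $N$ and $d$. For fixed $N$ and $d$, the number $\Gamma$ is a polynomial in $k$, $b$ and $\Lambda$.
\end{theorem}
\begin{proof}
Let $X$ be the closed ball of radius $b/2$ about $z$. Put $\phi(y,x)=\norm{x-y}^2$ and $AF^i_k=\{p\in X\mid\norm{p-T_ip}\leq1/(k+1)\}$. The usual inequality
\[
\norm{x_{t+1}-z}^2\leq\norm{x_t-z}^2-\lambda_t(1-\lambda_t)\norm{x_t-T_{c(t)}x_t}^2
\]
shows that the sequence stays in $X$ and that $\nu$ is an exception bound. For $p\in X$ we have $\norm{x_{t+1}-p}\leq\norm{x_t-p}+\norm{p-T_{c(t)}p}$. Both $x_t$ and $x_{t+1}$ lie within $b$ of $p$, so
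\[
\norm{x_{t+1}-p}^2\leq\norm{x_t-p}^2+2b\norm{p-T_{c(t)}p}.
\]
Thus $\chi$ is a modulus, and Theorem \ref{thm:meta} applies.

For the second claim, note that $\max\{k,\chi(n,Qn)\}+1\leq2bQ(n+1)$. Hence $\Theta(n)\leq G^{(\Gamma(n+1)^2)}(n)$, and the right-hand side is nondecreasing in $n$. For $n\geq\Gamma$ we have $G_*(n)\geq G(G(n))\geq\Gamma(n+1)^2$, so that right-hand side is at most $G_*(G_*(n))$. Iterating $M+1$ times from $\Gamma$ gives the bound.
\end{proof}

The familiar example of a slow rotation shows that iterates of $G_*$ really occur.

\begin{proposition}\label{pro:lower}
Let $N\geq2$, and let $G$ be nondecreasing with $G(n)\geq8(n+1)^2$ for all $n$. There is a sequence \eqref{eq:KM} in $\R^2$, with $z=0$, $\norm{x_0}=1$ and $\lambda_t=1/2$, such that for every $n<G_*^{(N-1)}(0)$ there are $i,j\in[n;n+g(n)]$ with $\norm{x_i-x_j}>1/3$.
\end{proposition}
\begin{proof}
Put $n_j=G_*^{(j)}(0)$ and $\ell_j=4(n_j+1)^2$. For $j\in[0;N-2]$ let $T_{j+1}$ be the rotation by the angle $2/\ell_j$, and let $T_N$ be the identity. A step with $T_{j+1}$ rotates the iterate by $1/\ell_j$ and multiplies its norm by $\cos(1/\ell_j)$.

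For each $j\in[0;N-2]$ and each $s=G^{(i)}(n_j)$ with $1\leq i\leq n_j+1$, use $T_{j+1}$ for the $2\ell_j$ steps from time $s-1-\ell_j$ to time $s-1+\ell_j$. Use $T_N$ at all other times. These intervals are disjoint, because $\ell_j\leq s/2$ and successive values of $s$ grow by a factor of at least $8$. Since $n_j+1\geq2^j$, every iterate has norm at least
\[
1-\sum_j(n_j+1)\cdot2\ell_j\cdot\frac1{2\ell_j^2}=1-\sum_j\frac1{4(n_j+1)}\geq\frac12.
\]
Each half of such an interval turns the iterate by the angle $1$, and so moves it by at least $\frac12\sin1>\frac13$.

Given $n<n_{N-1}$, let $s$ be the least of the above values that exceeds $n$, and let $j$ be its stage. By monotonicity, $s\leq G(n)$. If $n\leq s-1-\ell_j$, then $[n;G(n)-1]$ contains the first half of the interval belonging to $s$. Otherwise $n\geq s/2$, so $G(n)>4s$, and $[n;G(n)-1]$ contains the second half.
\end{proof}

\begin{remark}[For logicians]
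Many rates in proof mining apply the counterfunction a number of times that does not depend on it, a form studied in \cite{KS}. For $N=3$, the lower bound is $G_*^{(2)}(0)=G^{(G(0)+2)}(0)$. By taking $G$ large, we see that for the error $1/3$ no bound $(H\circ G)^{(r)}(0)$, with $H$ and $r$ independent of $g$, holds for all these sequences.
\end{remark}

Finally, consider the method with alternating inertia from \cite{IH}, which is analysed for one mapping in \cite{Pis}. Let $S_i=(1-\alpha)\mathrm{Id}+\alpha T_i$ with $\alpha\in(0,1)$, and allow an arbitrary choice of mapping at each step:
\[
y_{t+1}=S_{c(t)}x_t,\qquad x_t=\begin{cases}y_t&\text{for even }t,\\ y_t+\alpha_t(y_t-y_{t-1})&\text{for odd }t.\end{cases}
\]

\begin{corollary}
Suppose that $0\leq\alpha_t\leq\bar\alpha<(1-\alpha)/\alpha$ for all $t$ and that $\norm{y_0-z}\leq b/2$. Choose $\Lambda$ such that $\lambda(1-\lambda)\geq1/\Lambda$ for all $\lambda\in[\alpha,(1+\bar\alpha)\alpha]$. Then $(y_t)$ has the rate of metastability $\Psi(k,g')+1$, where $\Psi$ is the rate from Theorem \ref{thm:KM} and $g'(n)=g(n+1)+1$.
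\end{corollary}
\begin{proof}
The sequence $(x_t)$ satisfies \eqref{eq:KM}, with $\lambda_t=(1+\alpha_{t+1})\alpha$ for even $t$ and $\lambda_t=\alpha$ for odd $t$. For $t\geq1$, the point $y_t$ lies on the segment from $x_{t-1}$ to $x_t$. So the diameter of $(y_t)$ on $[n+1;n+1+g(n+1)]$ is at most that of $(x_t)$ on $[n;n+g'(n)]$.
\end{proof}

The value $\alpha_t=(1-\alpha)/\alpha$, which \cite{IH,Pis} allow for a single mapping, has to be excluded under switching. Take the projections onto $(-\infty,0]$ and $[0,\infty)$, with $\alpha=1/2$ and $\alpha_t=1$. Starting from $y_0=1$ and using each projection twice in turn gives $y_{2t}=(-1)^t$.

\begin{thebibliography}{99}

\bibitem{AC} R. Aharoni and Y. Censor. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. \emph{Linear Algebra Appl.} 120 (1989), 165--175.

\bibitem{AA} I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. \emph{Acta Sci. Math. (Szeged)} 26 (1965), 239--244.

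\bibitem{BB} H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. \emph{J. Convex Anal.} 4 (1997), 27--67.

\bibitem{BT} H. H. Bauschke and T. T. Tung. The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002, 2026.

\bibitem{Bru} R. E. Bruck. Random products of contractions in metric and Banach spaces. \emph{J. Math. Anal. Appl.} 88 (1982), 319--332.

\bibitem{CT} G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3 (1993), 538--543.

\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. \emph{Numer. Math.} 62 (1992), 305--319.

\bibitem{FP} A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fej\'er monotone dynamical systems. arXiv:2603.23708, 2026.

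\bibitem{IH} F. Iutzeler and J. M. Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. \emph{Optim. Methods Softw.} 34 (2019), 383--405.

\bibitem{KKM} B. Kirchheim, E. Kopeck\'a and S. M\"uller. Monotone curves. \emph{Math. Ann.} 351 (2011), 81--93.

\bibitem{Koh} U. Kohlenbach. \emph{Applied Proof Theory: Proof Interpretations and their Use in Mathematics}. Springer, 2008.

\bibitem{KLN} U. Kohlenbach, L. Leu\c{s}tean and A. Nicolae. Quantitative results on Fej\'er monotone sequences. \emph{Commun. Contemp. Math.} 20 (2018), 1750015.

\bibitem{KP} U. Kohlenbach and P. Pinto. Fej\'er monotone sequences revisited. Preprint, 2023.

\bibitem{KS} U. Kohlenbach and P. Safarik. Fluctuations, effective learnability and metastability in analysis. \emph{Ann. Pure Appl. Logic} 165 (2014), 266--304.

\bibitem{KM} E. Kopeck\'a and V. M\"uller. A product of three projections. \emph{Studia Math.} 223 (2014), 175--186.

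\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{NPP} M. Neri, N. Pischke and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.

\bibitem{Pis} N. Pischke. Generalized Fej\'er monotone sequences and their finitary content. arXiv preprint, December 2023.

\bibitem{Tao} T. Tao. Norm convergence of multiple ergodic averages for commuting transformations. \emph{Ergodic Theory Dynam. Systems} 28 (2008), 657--688.

\end{thebibliography}

\end{document}
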